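# Fixed-Time Feedback Optimization without Strong Convexity: Lower Bounds and a Cutting-Plane Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far fixed-time input-to-state stability (FxT ISS) in feedback optimization extends beyond strongly convex costs. The plant has a quadratic-type Lyapunov function $W$ that decays like $W^{b_1}$ near the origin, and we set $q=2b_1-1$. The cost is smooth and convex in $n$ inputs and grows at least like a function $\mu$ of the distance to its minimizer, which drifts at speed $v$ in a known ball of radius $R$. First, we construct a plant on which every deterministic causal controller has worst-case tracking error at least of order $\mu^{-1}(v^{2/q})$, for $n\ge2$, small $v$ and smooth convex $\mu$. On the same plant, the worst-case settling time is at least of order $n^{b_1}R^{1-q}$ for $R\le2\sqrt n$. Next, we show that gradient feedback can guarantee finite-time convergence for constant costs with growth of order $k$ exactly when $k<1+1/q$. Finally, we design a controller that knows neither $\mu$ nor $v$ and achieves FxT ISS with a settling time independent of $\mu$. It attains the first bound asymptotically, up to a factor polynomial in $n$, and the second up to a factor of order $(\ln 2n)^{b_1}$. It requires exact measurements and may perform infinitely many operations in finite time.

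## I. Introduction

Feedback optimization steers a stable plant to the minimizer of a steady-state cost by running an optimization algorithm on live measurements [2], [3]. When the plant is fixed-time stable [4], the transient can be removed entirely. Tang, Krstić and Poveda [1] showed this by extending composite Lyapunov functions to FxT ISS [5] and applying them to the loop

$$\dot z=g(\hat x,z),\tag{1}$$

$$\dot{\hat x}=-\varepsilon\big(|\hat P|^{-\xi_1}+|\hat P|^{-\xi_2}\big)\hat P .\tag{2}$$

Here $\hat P$ is the gradient of the cost, measured at the current plant state. For strongly convex costs, suitable exponents and small $\varepsilon$, [1, Thm. 3] makes the tracking error FxT ISS with respect to the variation of the cost.

Later results with a plant in the loop also rely on curvature. The small-gain design of [6] removes the time-scale separation when the curvature is large enough, and the discrete-time design of [7] treats positive definite quadratics. Without a plant, gradient dominance suffices for fixed-time convergence [8], and the unit-speed gradient flow of a convex function stops in finite time because its path has finite length [9]. Tracking lower bounds are known for first-order methods without a plant [10], and the effect of mismatched homogeneity degrees is studied in [11]. To our knowledge, it was not known whether a dynamic plant allows FxT ISS for general convex costs, or which gains and settling times are then possible.

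In this paper, we address both questions for the class of plants in [1]. Theorems 1 and 2 give worst-case lower bounds on the gain and the settling time that apply to all causal controllers. Theorem 3 finds the degree of flatness at which (2), and every law that stops when $\hat P=0$, can fail. Theorem 4 gives an idealized controller that needs only smoothness, convexity, a growth function and a bound on the minimizer, and that nearly attains both lower bounds. Thus flatness has a bounded effect on the optimal settling time, while for $n\ge2$ its effect on the gain is unavoidable.

Several ingredients come from earlier work. Waiting for the plant before each measurement is standard in sampled-data extremum seeking [12]. The center-of-gravity method and resisting oracles are classical [13]. From nested convex body chasing we take the hypercube construction [14], recursion at small scales [15], and Gaussian-weighted centroids [16]; see [17] for recent progress. In that problem a step costs its length and the requests are reliable. Here a step costs a fractional power of its length, and cuts become false as the minimizer moves. The new ingredients are an evasion argument for the gain and a recursion that tolerates false cuts.

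Section II collects preliminaries. Section III proves the lower bounds, Section IV constructs the controller, and Section V concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $B(c,r)$ for a closed ball, and $a_+=\max\{a,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The classes $\mathcal K$ and $\mathcal K_\infty$ have their usual meaning. Unless stated otherwise, $C\ge1$ depends only on the constants in Assumption 1 and may change between lines. In particular, it does not depend on $n$ or on the cost.

### B. Auxiliary Results

The next two lemmas are standard. Short proofs are in the Appendix.

**Lemma 1.** Let $\Phi$ be convex and $L$-smooth with minimizer $x^*$, and let $p=\nabla\Phi(c)\neq0$. Then

$$\frac{p^\top(c-x^*)}{|p|}\ \ge\ \sqrt{\frac{2(\Phi(c)-\Phi(x^*))}{L}}\ \ge\ \frac{|p|}{L}.$$

**Lemma 2.** Weight $\mathbb R^n$ by a Gaussian measure with covariance $\sigma^2I$. Let $K$ be a convex body and $H$ a half-space whose boundary contains the weighted centroid of $K$. Then $K\cap H$ has between $1/e$ and $1-1/e$ of the measure of $K$, and its centroid is within $2\sigma$ of that of $K$.

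### C. Fixed-Time Input-to-State Stability

We use the notion of [1, Def. 1] and [5], for an error signal $s$ and a drift speed $v$. Any controller memory starts in a prescribed state.

**Definition 1.** The closed loop is *FxT ISS* with gain $\varrho\in\mathcal K$ and settling time $T$ if every solution exists for $t\ge0$ and satisfies

$$|s(t)|\le\beta(|s(0)|,t)+\varrho(v).$$

Here $\beta$ is continuous, $\beta(\cdot,0)\in\mathcal K$, and $\beta(r,\cdot)$ is nonincreasing and vanishes on $[T(r),\infty)$. The function $T$ is continuous and bounded, with $T(0)=0$.

## III. Main Results

### A. Assumptions

Let $\hat x\in\mathbb R^n$ and $z\in\mathbb R^m$. The plant assumption is that of [1].

**Assumption 1.** The map $g$ is continuous, and $g(\hat x,h(\hat x))=0$ for a $\mathcal C^1$, $L_h$-Lipschitz map $h$. There is a $\mathcal C^1$ function $W$ with

$$\underline c|y|^2\le W(y)\le\overline c|y|^2,\qquad|\nabla W(y)|\le\eta|y|,$$

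$$\nabla W(y)^\top g(\hat x,y+h(\hat x))\le-\kappa_1W^{b_1}-\kappa_2W^{b_2},$$

where all constants are positive and $b_1<1<b_2$.

These bounds give $|g|\ge|y|^{2b_1-1}/C$, so continuity forces $b_1>1/2$. We set

$$q:=2b_1-1\in(0,1),\qquad\alpha:=1-q .$$

Given costs $\phi_\theta(\hat x,z)$, the steady-state cost and the measurement are

$$\Phi_\theta(\hat x)=\phi_\theta(\hat x,h(\hat x)),\qquad\hat P=\nabla_{\hat x}\phi_\theta+\mathbf J_h^\top\nabla_z\phi_\theta .$$

Let $y=z-h(\hat x)$. Then $\hat P$ is the gradient of the cost in $\hat x$ at fixed $y$, and it equals $\nabla\Phi_\theta(\hat x)$ when $y=0$.

**Assumption 2.** The measurement $\hat P$ is $\ell$-Lipschitz in $z$. Each $\Phi_\theta$ is convex and $L$-smooth, with minimizer $\varphi(\theta)\in B(0,R)$. For some $\mu\in\mathcal K_\infty$,

$$\Phi_\theta(\hat x)-\Phi_\theta(\varphi(\theta))\ge\mu(|\hat x-\varphi(\theta)|).$$

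The signal $\theta(\cdot)$ is arbitrary, except that $x^*(t):=\varphi(\theta(t))$ is $v$-Lipschitz.

The error is $s=(x,y)$, where $x=\hat x-x^*$. The setting of [1] has $\mu(r)=\kappa r^2/2$ and a compact parameter set. Any convex function with a unique minimizer has a growth function, namely its least increase on the sphere of radius $r$ about the minimizer.

**Definition 2.** Fix a plant and its initial state. A *causal controller* assigns a measurable, locally bounded input $\hat x(\cdot)$ to each problem $(\phi,\theta(\cdot))$, subject to one rule. If a second problem gives the same values of $\hat P$ along the trajectory of the first on $[0,t)$, then the two inputs agree on $[0,t)$.

Such a controller is deterministic. It may have unlimited memory, measure $z$, and know the plant and all the data $L,\ell,R,\mu,v$.

### B. A Stylized Plant

Let $G(r)=r^q+r^{2b_2-1}$ and $\mathcal G(y)=G(|y|)y/|y|$, with $\mathcal G(0)=0$. Consider $z=(\zeta,w)\in\mathbb R^n\times\mathbb R$ and

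$$\dot\zeta=-\mathcal G(\zeta-\hat x),\qquad\dot w=-\mathcal G(w)+\tfrac12|\dot\zeta|,\qquad z(0)=0.\tag{3}$$

One may view $w\ge0$ as heat generated by moving $\zeta$. Here $h(\hat x)=(\hat x,0)$, and solutions are unique forward in time because $\mathcal G$ is monotone.

Take $W=|y|^2$, $a=|\zeta-\hat x|$ and $b=|w|$. Since $bG(a)\le\max\{aG(a),bG(b)\}$, for constant $\hat x$ we have

$$\dot W\le-2aG(a)-2bG(b)+bG(a)\le-(W/2)^{b_1}-(W/2)^{b_2}.$$

Thus Assumption 1 holds with constants independent of $n$. No input can make this plant move and then cool quickly.

**Lemma 3.** Let $0<\rho\le1/2$ and $t_1\le t_2$. If $w(t_2)\le\rho$ and $|\zeta(t_2)-\zeta(t_1)|\ge4\rho$, then $t_2-t_1>\rho^\alpha/4$.

*Proof.* Let $U(t)=w(t)+\frac12\int_t^{t_2}|\dot\zeta|$. Then $U(t_1)\ge2\rho$, $U(t_2)\le\rho$ and $-\dot U=G(w)\le G(U)$. Hence $t_2-t_1\ge\int_\rho^{2\rho}dr/G(r)>\rho^\alpha/4$. ∎

### C. Lower Bounds for Causal Controllers

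Let $n\ge2$, and let $\mu\in\mathcal K_\infty$ be $\mathcal C^2$ with $\mu'(0)=0$ and $0\le\mu''\le1$. Write $x=(x_1,x')$ and $\psi(r)=2\mu(2|r|)$, and define

$$\Psi(x,y)=S\big(\psi(x_1),\,|x'|^2+|y|^2\big),\qquad S(a,b)=b+\frac{(a-b)_+^2}{2a},\tag{4}$$

with $S(0,b)=b$. This cost is a valley along the first axis. The slope of its floor can be seen only near the floor and with a nearly settled plant, because

$$\psi(x_1)\le|x'|^2+|y|^2\quad\Longrightarrow\quad\nabla_x\Psi=(0,2x').\tag{5}$$

**Lemma 4.** The function $\Psi$ is convex and $28$-smooth, and $\Psi(x,0)\ge\mu(|x|)$.

The proof is in the Appendix. The translates $\phi_\theta=\Psi(\hat x-\theta,y)$, $\theta\in B(0,R)$, therefore satisfy Assumption 2 with $L=\ell=28$ and $\varphi(\theta)=\theta$.

**Theorem 1.** Let $n\ge2$ and $\mu$ be as above, and consider plant (3) with the translates of (4). For every causal controller and every $v\in(0,1]$, there is a $v$-Lipschitz signal $\theta$ in $B(0,R)$, with $\theta(0)=0$, such that

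$$\limsup_{t\to\infty}|x(t)|\ \ge\ C^{-1}\min\big\{R,\ \mu^{-1}(v^{2/q})\big\}.$$

*Proof.* Set

$$\rho=(v/192)^{1/q},\qquad\Delta=\rho^\alpha/8,\qquad D=\tfrac16\mu^{-1}(\rho^2/2).$$

Then $v\Delta=24\rho$ and $\psi(3D)=\rho^2$. Also $\rho\le6D$, since $\mu(r)\le r^2/2$. Concavity of $\mu^{-1}$ gives $D\ge\mu^{-1}(v^{2/q})/C$. Decreasing $v$ if necessary, we may assume $D\le R/220$, and it suffices to force an error of $D$ at arbitrarily late times.

Suppose $\theta$ is defined up to a time $t_0$, with $\theta(t_0)=0$. Let $t_j=t_0+j\Delta$ and $J=2+\lceil4D/(v\Delta)\rceil$.

*Step 1: keeping the floor away from the plant.* We first move only $\theta_2$. Let $I_j$ be the open interval of radius $6\rho$ about $\zeta_2(t_j)$. By causality, $I_j$ is determined by the signal before $t_j$.

On $[t_j,t_{j+1}]$, move $\theta_2$ linearly by at most $12\rho$ to a point outside $I_j$. For $j\ge1$, make this move in the direction away from $I_{j-1}$, so that $\theta_2\notin I_{j-1}$ throughout. The speed is at most $12\rho/\Delta=v/2$. We claim that

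$$|x'(t)|^2+|y(t)|^2\ge\rho^2\qquad\text{on }[t_1,t_J).\tag{6}$$

Suppose this fails at $t\in[t_j,t_{j+1}]$ with $j\ge1$. Then $w(t)\le\rho$ and $|\theta_2(t)-\zeta_2(t)|<2\rho$. Since $t-t_{j-1}\le\rho^\alpha/4$, Lemma 3 gives $|\zeta_2(t)-\zeta_2(t_{j-1})|<4\rho$. Hence $\theta_2(t)\in I_{j-1}$, a contradiction.

*Step 2: moving along the floor.* If $|\hat x_1|\ge D$ at some time in $[t_0,t_J)$, keep the signal of Step 1.

Otherwise, keep $\theta_2$, and raise $\theta_1$ from $0$ to $2D$ at speed $v/2$, starting at $t_1$. Along the trajectory of Step 1, both signals give $|\hat x_1-\theta_1|\le3D$. By (5) and (6), they give the same measurement on $[0,t_J)$, so the input is unchanged. The error at $t_{J-1}$ now exceeds $D$.

In both cases $|\theta|\le2D+12\rho J\le4D+36\rho\le R$. Return $\theta$ to the origin at speed $v$ and repeat. ∎

**Remark 1.** Taking $\mu(r)=\kappa r^2/2$ with small $\kappa$ forces an error of $R/C$ at any prescribed positive drift speed. For $n\ge2$, no controller has a gain that is uniform over all smooth convex costs.

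The second bound concerns constant costs.

**Theorem 2.** Let $n\ge1$ and $R,L,\ell>0$. For plant (3), there is a finite family of constant $\mathcal C^\infty$ costs satisfying Assumption 2, with a common $\mu(r)=\kappa r^2/2$, such that the following holds. For every causal controller, the time after which $s\equiv0$, averaged over the family, is at least

$$\frac{n^{b_1}R^{\alpha}}{512}\quad\text{if }R\le2\sqrt n,\qquad\qquad\frac n{256}\log_4\frac R{2\sqrt n}\quad\text{otherwise.}$$

*Proof. Step 1: the costs.* Let $a=R/(2\sqrt n)$, $J=1+\lfloor\log_4a\rfloor_+$ and $M=nJ$. For $j=ln+i$ with $0\le l<J$ and $1\le i\le n$, let $a_j=4^{-l}a$ and let $u_j$ be the $i$th coordinate vector. For signs $\omega\in\{\pm1\}^M$, put

$$m_j=\sum_{i\le j}\omega_ia_iu_i,\qquad f_j(u)=\frac{a_j}2-\omega_ju_j^\top(u-m_{j-1}).$$

Summing geometric series gives $|m_j|\le2R/3$ and $f_j(m_M)\le-a_j/6$. With $\lambda=a_M/(32R)$, define

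$$f(u)=\max\{0,\ |u|-R,\ \lambda f_1(u),\dots,\lambda^Mf_M(u)\}.$$

If $f_i(u)\ge a_i/8$, then all terms with $j>i$ can be deleted without changing $f(u)$. Indeed, $f_j(u)\le|u|+R$. Hence $\lambda^jf_j(u)\le\lambda^ia_i/8$ when $|u|\le2R$, and $\lambda^jf_j(u)\le|u|-R$ otherwise.

Let $\rho=\min\{a_M,1\}/32$. Let $\bar f$ be the convolution of $f$ with a smooth even probability density supported in $B(0,\rho)$. Then $\bar f\ge f$ is convex and $1$-Lipschitz, has a Lipschitz gradient, and vanishes at $m_M$. Take a smooth $\chi$ with $\chi(0)=1$ and $\chi(y)=0$ for $|y|\ge\rho$, and set

$$\phi=\epsilon\,\chi(y)\bar f(\hat x)+\tfrac\kappa2|\hat x|^2 .$$

For small $\epsilon$ and $\kappa$, the bounds $L$ and $\ell$ hold. Comparison with $m_M$ shows that the minimizer satisfies $|x^*|\le R$ and $\epsilon f(x^*)\le\kappa R^2/2$. Decrease $\kappa$ so that $f_j(x^*)\le a_j/4$ for all $j$ and all $\omega$.

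*Step 2: the signs are revealed in order.* We may assume that all settling times are finite. Let $t_0=0$ and

$$t_j=\inf\{t:\ |y(t)|\le\rho\ \text{ and }\ f_i(\hat x(t))\le a_i/4\ \text{ for all }i\le j\}.$$

These times are nondecreasing, and the settling time is at least $t_M$.

Before $t_j$, either $\chi(y)=0$, or $f_i\ge a_i/8$ on $B(\hat x,\rho)$ for some $i\le j$. In both cases the measurement does not depend on $\omega_{j+1},\dots,\omega_M$. Apply causality, in both directions, to two sign vectors with the same first $j$ entries. It follows that $t_j$ and $\zeta(t_j)$ depend only on $\omega_1,\dots,\omega_j$.

*Step 3: each sign costs time.* For at least one of the two values of $\omega_j$, we therefore have $f_j(\zeta(t_{j-1}))\ge a_j/2$. By continuity of $z$, we also have $f_j(\zeta(t_j))\le a_j/4+\rho$ and $w(t_j)\le\rho$. For that sign, $\zeta$ is displaced by at least $a_j/8$. Lemma 3, with $\min\{a_j,1\}/32$ in place of $\rho$, gives

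$$t_j-t_{j-1}\ge\min\{a_j,1\}^\alpha/128 .$$

The average of $t_M$ is thus at least $\frac1{256}\sum_j\min\{a_j,1\}^\alpha$. The sum equals $na^\alpha$ if $a\le1$, and $nJ$ otherwise. Since $1-\alpha/2=b_1$, the claim follows. ∎

Because it bounds an average, Theorem 2 also covers randomized controllers. Its second case shows that a settling time independent of $\mu$ requires a bound on the minimizer.

### D. The Limit of Gradient Feedback

Call a law *gradient-driven* if $\hat x$ is locally absolutely continuous and $\dot{\hat x}=0$ at almost every time when $\hat P=0$. This includes (2), and all laws $\dot{\hat x}=-\Gamma\hat P$ with normalized, adaptive or time-varying gain $\Gamma$.

**Theorem 3.** Let $k\ge2$. Consider constant costs satisfying Assumption 2 with $\mu$ a positive multiple of $\min\{r^k,r^2\}$.

(a) Suppose $k<1+1/q$ and Assumption 1 holds. Choose $q\le1-\xi_1<1/(k-1)$ and $2-2b_2\le\xi_2<0$. Then (1)–(2) is globally fixed-time stable for all small $\varepsilon>0$.

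(b) Suppose $k\ge1+1/q$. There are a scalar plant satisfying Assumption 1 and such a cost for which no gradient-driven law reaches the minimizer in finite time from any other steady state.

*Proof.* (a) In this part, constants may depend on the cost and the exponents. Let $V=\Phi-\min\Phi$, $\pi=|\nabla\Phi(\hat x)|$ and $F(r)=r^{1-\xi_1}+r^{1-\xi_2}\le2G(r)$. We have $|\hat P-\nabla\Phi|\le\ell|y|$ and

$$\dot W\le-\kappa_1W^{b_1}-\kappa_2W^{b_2}+C\varepsilon|y|F(\pi+\ell|y|).$$

Fix a small $\iota>0$. If $|y|\le\iota\pi$, then $\dot V\le-\varepsilon\pi F(\pi)/C$, and this absorbs the last term. If $|y|>\iota\pi$, then that term, $|\dot V|$ and $\varepsilon\pi F(\pi)$ are all at most $C_\iota\varepsilon|y|G(|y|)$. Hence, for small $\varepsilon$,

$$\dot V+\dot W\le-\frac\varepsilon C\big(\pi F(\pi)+W^{b_1}+W^{b_2}\big).$$

Convexity gives $V\le\pi|x|$, so the growth condition gives $\pi\ge\min\{V^{1-1/k},V^{1/2}\}/C$. The right side is then at most $-\frac\varepsilon C\big((V+W)^{\gamma_1}+(V+W)^{\gamma_2}\big)$, where

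$$\gamma_1=\max\{b_1,(2-\xi_1)(1-1/k)\}<1,\qquad\gamma_2=1-\xi_2/2>1 .$$

Fixed-time stability follows from [4, Lemma 1].

(b) Take $\dot z=-\mathcal G(z-\hat x)$ and $\Phi'(u)=\frac12u\min\{|u|,1\}^{k-2}$. Let $\chi$ be smooth, with $\chi(0)=1$ and support in $[-1,1]$, and set

$$\phi=\int_0^{\hat x}\Phi'(u)\,\chi\big(y/\Phi'(u)\big)\,du .$$

This cost is $\mathcal C^1$. Its measurement $\hat P=\Phi'(\hat x)\chi(y/\Phi'(\hat x))$, extended by zero at $\hat x=0$, is Lipschitz in $z$.

Whenever $|y|>|\Phi'(\hat x)|$, the input is frozen and $|y|$ decreases. Starting from $y=0$, we thus have $|y|\le|\Phi'(\hat x)|\le|\hat x|/2$ for all time, and so $|\hat x|/2\le|z|\le3|\hat x|/2$. When $|z|\le1/2$,

$$|\dot z|\le2|\hat x|^{q(k-1)}\le2|\hat x|\le4|z| .$$

Hence neither $z$ nor $\hat x$ reaches zero in finite time. ∎

## IV. Fixed-Time Feedback Optimization with Convex Costs

We now construct a controller that crosses the barrier of Theorem 3 and nearly attains Theorems 1 and 2.

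### A. A Cutting-Plane Controller

The controller acts through *moves*. A move of length $d$ starts with $y=0$, ramps $\hat x$ linearly for a time $\min\{d,1\}^\alpha$, and then holds it.

During the ramp, $\dot W\le C\sqrt W|\dot{\hat x}|$, so $W\le Cd^2$. For constant $\hat x$, Assumption 1 drives $W$ to zero within a time $C\min\{W^{1-b_1},1\}$. Hence, for a plant constant $\tau$, a move lasting $\tau\min\{d,1\}^\alpha$ keeps $|y|\le Cd$ and ends with $y=0$. All readings of $\hat P$ are taken between moves, so they are exact gradients.

Let $\delta$ be the largest power of $1/2$ such that, with $N=\lceil4n\ln(3/\delta)\rceil$,

$$\delta\le\frac1{2500n},\qquad4nN\delta^{\alpha/2}\le1 .$$

Then $1/\delta\le(Cn)^C$ and $N\le Cn\ln2n$. Each routine below has a center $c$ and a radius $r$, and starts at $\hat x=c$.

**Sweep$(c,r,K_0)$**, for a convex body $K_0\subset B(c,3r)$. Use the Gaussian weight with mean $c$ and $\sigma=5r/\sqrt N$. For $i=1,\dots,N$:

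1. Move to the centroid $c_i$ of $K_{i-1}$.
2. Obtain $\nu_i=\mathrm{Cut}(c_i,\delta r)$.
3. Set $K_i=\{u\in K_{i-1}:\nu_i^\top(u-c_i)\le0\}$.

Move back to $c$ and return $D=\{u\in\mathbb R^n:\nu_i^\top(u-c_i)\le-\delta r\text{ for all }i\}$.

**Cut$(c,r)$.** Read $p=\hat P$. If $p=0$, *halt* all routines. If $|p|\ge2Lr$, return $p/|p|$. Otherwise, compute $D=\mathrm{Sweep}(c,r,B(c,3r))$ and return a unit vector $\nu$ with $\nu^\top(u-c)\le-2r$ for all $u\in D$.

**Test$(c,r)$.** Sweep each of the $2n$ caps $\{u\in B(c,3r):\pm(u-c)_j\ge r/\sqrt n\}$, and let $D$ be the intersection of the returned sets. Answer *in* if $D$ meets $B(c,2r)$, and *out* otherwise.

**Round$(c,r)$.** Run $\mathrm{Sweep}(c,r,B(c,3r))$, but call $\mathrm{Test}(c_i,\sqrt\delta\,r)$ before each of its $N$ cuts. If a test answers *in*, stop at $c_i$ and report *success*. If the sweep finishes, report *failure*.

Cut aims to separate the minimizer from a ball, but under drift it can be wrong near the minimizer. Test guards against this by reading only at points away from its center. Put $A=16\tau N^{b_1}$.

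**Lemma 5.**

(i) A sweep never returns a set $D$ containing a point $u$ with $B(u,\delta r)\subset K_0$. Hence $D$ misses $B(c,2r)$ in Cut and Round, so the vector $\nu$ exists. In Test, $D$ misses the sphere $|u-c|=2r$.

(ii) Every routine keeps $\hat x$ in $B(c,4r)$. Test reads only at distance at least $r/(2\sqrt n)$ from $c$.

(iii) Cut and Sweep last at most $2Ar^\alpha$, Test at most $4nAr^\alpha$, and Round at most $3Ar^\alpha$.

(iv) If Cut halts or makes infinitely many calls, then $s=0$ at its final time.

*Proof.* (i) Such a ball would lie in $K_N$. The Gaussian density varies by at most a factor $e^{9N/50}$ on $B(c,3r)$, so Lemma 2 gives

$$(1-1/e)^N\ge(\delta/3)^ne^{-9N/50}.$$

Since $-\ln(1-1/e)-9/50>1/4$, this contradicts $N\ge4n\ln(3/\delta)$. For Test, each point of the sphere differs from $c$ by at least $2r/\sqrt n$ in some coordinate. Its $\delta r$-ball therefore lies in a cap.

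(ii) Cut and Sweep stay within $3r(1+\delta+\delta^2+\cdots)\le4r$ of $c$, and so does Test. Round stays within $3r+4\sqrt\delta\,r\le4r$. Test reads within $4\delta r$ of a cap, which gives the last claim.

(iii) By Lemma 2, the moves of one sweep, excluding its calls, take at most

$$\tau\big(2(3r)^\alpha+N(10r/\sqrt N)^\alpha\big)\le Ar^\alpha .$$

At depth $j$ there are at most $N^j$ sweeps, each of radius $\delta^jr$. Since $N\delta^\alpha\le1/2$, the total is at most $2Ar^\alpha$. Test has $2n$ sweeps. The tests in a round add at most $4nN\delta^{\alpha/2}Ar^\alpha\le Ar^\alpha$.

(iv) Halting means $\nabla\Phi_\theta(\hat x)=0$. Otherwise there is an infinite chain of nested calls with radii $r_j\to0$. By (ii), $\hat x$ converges and $y\to0$. The readings along the chain satisfy $|p_j|<2Lr_j$. Since $\mu(|x|)\le|p_j||x|$ at these times and $x$ is bounded, $x\to0$. ∎

The controller runs in *epochs*:

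1. An epoch begins by reading $p$ at the current point $c$. If $p=0$, it ends. Otherwise, set $r=|p|/L$.
2. Run $\mathrm{Round}(c,r)$, and wait until the round has lasted exactly $3Ar^\alpha$.
3. After a success, replace $(c,r)$ by $(c_i,r/2)$. After a failure, replace it by $(c,2r)$. Return to step 2.

An epoch also ends when Cut halts or when infinitely many operations accumulate. The input is then held until the next later time in $\{\sqrt j:j\in\mathbb N\}$, when a new epoch begins.

To initialize, hold $\hat x(0)$ for the time $C\min\{|y(0)|,1\}^\alpha$ that guarantees $y=0$. Then move to the nearest point of $B(0,R)$ and begin the first epoch.

### B. Analysis

The following scales appear only in the analysis:

$$\bar A=\frac{4nA}{1-2^{-\alpha}},\qquad r_*=\Big(\frac{2\bar Av}{\delta}\Big)^{1/q},\qquad d_*=\mu^{-1}\Big(\frac{Lr_*^2}2\Big),\qquad\bar r=\frac{d_*}\delta .$$

Smoothness gives $\mu(r)\le Lr^2/2$, so $r_*\le d_*\le\bar r$. During any routine of radius $r$, the minimizer drifts by at most

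$$v\bar Ar^\alpha\le\epsilon(r):=\tfrac\delta2\max\{r,r_*\}.\tag{7}$$

The same bound holds over consecutive rounds whose radii double up to $r$.

Call a reading *far* if it is taken when $|x|\ge d_*$. By Lemma 1, a far reading $p\ne0$ at $c$ satisfies

$$p^\top(x^*(t)-c)/|p|\le-\max\{|p|/L,\ r_*\}.\tag{8}$$

**Lemma 6.** Suppose $\mathrm{Cut}(c,r)$ returns $\nu$ after taking only far readings. If $|u-x^*(t)|\le\frac12\max\{r,r_*\}$ throughout the call, then $\nu^\top(u-c)\le-r$.

*Proof.* The call has a finite tree of subcalls, and we induct on its height. If it returns $p/|p|$, then (8) gives

$$\nu^\top(u-c)\le-\max\{2r,r_*\}+\tfrac12\max\{r,r_*\}\le-r .$$

Otherwise it performs a sweep, starting at a time $t_0$. If $r\le r_*$, then $u$ satisfies the hypothesis for every subcall. Hence $u\in D$, and the claim follows. If $r>r_*$, then (7) shows that $x^*(t_0)$ satisfies the hypothesis for every subcall. Hence $x^*(t_0)\in D$, and $\nu^\top(u-c)\le-2r+r/2$. ∎

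By (7), this has a consequence for a completed test or a failed round that starts at $t_0$:

$$\text{if the cuts defining }D\text{ took only far readings, then }x^*(t_0)\in D.\tag{9}$$

**Lemma 7.** A successful round of radius $r$ ends with $|x|\le r/8+\bar r/4$. A failed round of radius $r\ge\bar r$ started with $|x|>2r$.

*Proof.* Consider a test of radius $\rho$ that starts with $|x|=d$. If all its readings are far, then $D$ is convex, contains $x^*(t_0)$, and misses the sphere of radius $2\rho$. The answer is then *in* exactly when $d\le2\rho$. If some reading is not far, Lemma 5(ii) locates the minimizer near that reading. In either case,

$$\textit{in}\ \Rightarrow\ d\le4\rho+d_*+\epsilon(\rho),\qquad\textit{out}\ \Rightarrow\ d\ge\frac\rho{2\sqrt n}-d_*-\epsilon(\rho).$$

Take $\rho=\sqrt\delta\,r$. A successful round ends with

$$|x|\le4\sqrt\delta\,r+d_*+2\epsilon(r)\le r/8+2d_*\le r/8+\bar r/4 .$$

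In a failed round with $r\ge\bar r$, every test answers *out*, and both $d_*$ and $2\epsilon(r)$ are at most $\delta r$. Every reading of $\mathrm{Cut}(c_i,\delta r)$ is therefore taken with

$$|x|\ge\frac{\sqrt\delta\,r}{2\sqrt n}-d_*-2\epsilon(r)-4\delta r\ge19\delta r\ge d_* .$$

By (9), $x^*(t_0)\in D$, and $D$ misses $B(c,2r)$. ∎

**Theorem 4.** Suppose Assumptions 1 and 2 hold. The controller above depends only on $n$, $L$, $R$ and the plant constants. It uses only $|y(0)|$ and exact values of $\hat P$, and its output $\hat x$ is continuous. The closed loop is FxT ISS with

$$T(r)=C\min\{r,1\}^\alpha+C(n\ln2n)^{b_1}\min\{r,R\}^\alpha,\qquad\varrho(v)=\gamma(v)+Cv,$$

where $\gamma(v)=C_n\,\mu^{-1}(C_nLv^{2/q})$ and $C_n\le(Cn)^C$. Moreover,

$$\limsup_{t\to\infty}|s(t)|\le\gamma(v).$$

*Proof. Step 1: failures.* Fix an epoch. Let $r_j$ be the radius of round $j$, and let $d_j$ be the value of $|x|$ at its start. Smoothness gives $r_0\le d_0$. By Lemma 5(ii), during round $j$,

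$$|s|\le C(d_j+r_j+\bar r).\tag{10}$$

Suppose rounds $i,\dots,j$ all fail. They share a center, so (7) gives $d_j,d_{j+1}\le d_i+\epsilon(r_j)$. If $r_j\ge\bar r$, Lemma 7 gives $2r_j<d_i+r_j$. Hence

$$r_j<\bar r\qquad\text{or}\qquad r_j<d_i.\tag{11}$$

*Step 2: one epoch.* Let $M=\max\{d_0,\bar r\}$. By (11), $r_j\le2M$ and $d_j\le2M$ up to and including the first successful round.

If round $i-1$ succeeds, Lemma 7 gives $d_i\le(r_i+\bar r)/4$. Since $r_i\le r_j$ in (11), its second alternative then implies the first. Thus, after the first success, rounds fail only at radii below $\bar r$, and $d_j\le r_j+\bar r$.

The radius therefore doubles until the first success, then halves until it is below $\bar r$, and afterwards stays below $2\bar r$. The first two phases last at most $CAM^\alpha$ in total. By (10):

- $|s|\le CM$ throughout the epoch.
- $|s|\le C\bar r$ once a time $CAd_0^\alpha$ has elapsed. If $d_0<\bar r$, this already follows from the previous item.
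- If $v=0$, the epoch ends within that time.

If infinitely many rounds accumulate, then $\sum_jr_j^\alpha<\infty$. In that case $\hat x$ converges, $y\to0$, and the limit satisfies $|x|\le\bar r$. Together with Lemma 5(iv), this shows that every epoch that ends does so with $y=0$ and $|x|\le\bar r$.

*Step 3: all epochs.* Every epoch after the first starts with $d_0\le\bar r+v\Delta$, where $\Delta\le1$ is the preceding waiting time. Each bounded time interval contains finitely many starts, and $\Delta\to0$ as $t\to\infty$. Hence $|s|\le C(\bar r+v)$ after the first epoch, and $\limsup|s|\le C\bar r$.

Initialization lasts at most $C\min\{|s(0)|,1\}^\alpha$ and keeps $|s|\le C(|s(0)|+v)$. It ends with $d_0\le\min\{|x(0)|+Cv,\,2R\}$. So either $d_0\le Cv$, or $d_0\le2\min\{|s(0)|,R\}$. Since $A\le C(n\ln2n)^{b_1}$, Step 2 gives, for a large enough constant in $T$,

$$|s(t)|\le C(|s(0)|+\bar r+v)\quad\text{for all }t,$$

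$$|s(t)|\le C(\bar r+v)\quad\text{for }t\ge T(|s(0)|)/2 .$$

Take $\beta(r,t)=Cr\min\{1,(2-2t/T(r))_+\}$, with $\beta(0,t)=0$. Finally, $C\bar r\le\gamma(v)$ by the definition of $\bar r$. ∎

**Remark 2.** For the functions $\mu$ of Theorem 1, concavity of $\mu^{-1}$ shows that the optimal asymptotic error at small $v$ is $\mu^{-1}(v^{2/q})$, up to a factor polynomial in $n$. One controller attains it for all these $\mu$ at once. For $R\le2\sqrt n$, the optimal worst-case settling time from rest at the origin lies between $n^{b_1}R^\alpha/512$ and $C(n\ln2n)^{b_1}R^\alpha$.

As an illustration, the plant simulated in [1] has $q=3/5$ and $b_1=4/5$. For plants with this exponent, gradient feedback can guarantee finite-time convergence only for $k<8/3$, which excludes quartic minima. Theorem 4 covers them, and for $n\ge2$ their optimal tracking error has order $v^{5/6}$. For quadratic growth the order is $v^{5/3}$. In both cases the settling time is $O((n\ln2n)^{4/5})$ for fixed $R$.

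## V. Conclusion

Strong convexity is not needed for FxT ISS in feedback optimization. Gradient feedback can fail once the order of growth reaches $1+1/q$, while a cutting-plane controller handles every cost satisfying Assumption 2, with a settling time independent of the growth function. The lower bounds show that its gain has the optimal order in $v$ for $n\ge2$, and that its settling time has the optimal exponent in $n$ for $R\le2\sqrt n$.

We do not close the logarithmic gap in the settling time, and we do not determine the dimension dependence of the gain, the optimal gain for $n=1$, or the optimal time for $R>2\sqrt n$. The controller assumes exact measurements, instantaneous computation and accumulating operations. It shows what is achievable in the model of [1], and the effects of noise and of a minimum sampling period remain open.

## References

[1] M. Tang, M. Krstić and J. I. Poveda, "Fixed-time input-to-state stability for singularly perturbed systems via composite Lyapunov functions," arXiv:2412.16797, 2024.

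[2] M. Colombino, E. Dall'Anese and A. Bernstein, "Online optimization as a feedback controller: Stability and tracking," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

[3] A. Hauswirth, S. Bolognani, G. Hug and F. Dörfler, "Timescale separation in autonomous optimization," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[4] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[5] F. Lopez-Ramirez, D. Efimov, A. Polyakov and W. Perruquetti, "Finite-time and fixed-time input-to-state stability: Explicit and implicit approaches," *Syst. Control Lett.*, vol. 144, 2020.

[6] M. Tang, M. Krstić and J. I. Poveda, "A Lyapunov-based small-gain theorem for fixed-time ISS: Theory, optimization, and games," arXiv:2512.21314, 2025.

[7] S. Rubaiyat and J. I. Poveda, "Fixed-time ISS for interconnected discrete-time systems, Part II: Finite-horizon Lyapunov functions," arXiv:2610.00660, 2026.

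[8] K. Garg and D. Panagou, "Fixed-time stable gradient flows: Applications to continuous-time optimization," arXiv:1808.10474, 2018.

[9] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, 1991.

[10] L. Madden, S. Becker and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[11] J. Mendoza-Avila, D. Efimov, L. Fridman and J. A. Moreno, "On stability of homogeneous systems in presence of parasitic dynamics," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[12] A. R. Teel and D. Popović, "Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming," *Proc. Amer. Control Conf.*, 2001.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] J. Friedman and N. Linial, "On convex body chasing," *Discrete Comput. Geom.*, vol. 9, 1993.

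[15] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta and Y. T. Lee, "A nearly-linear bound for chasing nested convex bodies," arXiv:1806.08865, 2018.

[16] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke, "Chasing nested convex bodies nearly optimally," arXiv:1811.00999, 2018.

[17] "Chasing nested convex bodies optimally," arXiv:2612.21049, 2026.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[20] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, vol. 22, 1976.

## Appendix

### A. Proof of Lemma 1

For convex $L$-smooth $\Phi$, [18, Thm. 2.1.5] gives

$$\Phi(u')\ge\Phi(u)+\nabla\Phi(u)^\top(u'-u)+\tfrac1{2L}|\nabla\Phi(u')-\nabla\Phi(u)|^2 .$$

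Let $\Delta=\Phi(c)-\Phi(x^*)$. Using the pair $c,x^*$ in both orders gives $\Delta\ge|p|^2/(2L)$ and $p^\top(c-x^*)\ge\Delta+|p|^2/(2L)$. The last expression is at least $|p|\sqrt{2\Delta/L}$. ∎

### B. Proof of Lemma 2

Let $X$ have the Gaussian law conditioned on $K$. For a log-concave law, every half-space containing the mean has probability at least $1/e$ [19, Lemma 5.12]. Apply this to both sides of the hyperplane to get the first claim.

The Brascamp–Lieb inequality [20] gives $\mathrm{Var}(\nu^\top X)\le\sigma^2$ for every unit vector $\nu$. By Cauchy–Schwarz, conditioning on $H$ changes the mean of $\nu^\top X$ by at most $\sigma/\sqrt{\Pr(X\in H)}\le2\sigma$. ∎

### C. Proof of Lemma 4

The function $(a-b)_+^2/(2a)$ is the perspective of a convex function, so $S$ is convex on the nonnegative quadrant. Its partial derivatives are $\frac12(1-b^2/a^2)_+$ and $\min\{b/a,1\}$, so it is nondecreasing in both arguments. Hence $\Psi$ is convex.

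We have $S\ge\max\{a/2,b\}$. If $|x_1|\ge|x|/2$, then $\psi(x_1)/2\ge\mu(|x|)$. Otherwise, $|x'|^2\ge|x|^2/2\ge\mu(|x|)$. This proves the growth bound.

Let $u=(x',y)$. On the closed set $\{|u|^2\ge\psi(x_1)\}$ we have $\Psi=|u|^2$. On its complement, $\Psi=\psi/2+|u|^4/(2\psi)$, with

$$\partial_{x_1}\Psi=\tfrac12\psi'\big(1-|u|^4/\psi^2\big),\qquad\nabla_u\Psi=2|u|^2u/\psi .$$

The values and gradients agree on the common boundary, and the gradients tend to zero at the origin. Since $0\le\psi''\le8$, we have $(\psi')^2\le16\psi$. On the complement, therefore,

$$|\partial_{x_1}^2\Psi|\le20,\qquad|\partial_{x_1}\nabla_u\Psi|\le8,\qquad\|\nabla_u^2\Psi\|\le6,$$

and the Hessian has norm at most $28$.

Split any segment at its first and last points in the closed set, if there are any. The gradient is $28$-Lipschitz on the outer parts. At the two splitting points it is given by the linear map $(0,2u)$. Hence $\nabla\Psi$ is $28$-Lipschitz. ∎
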